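# The Price of Instance-Optimal Exploration in MDPs with Abandonment

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that explores risks losing its user. For a two-state user model, Yang, Liu and Ying found the optimal coefficient of $\log K$ in the regret over $K$ visits. A general finite-state user is a tabular Markov decision process (MDP) $M$ with $S$ states. It has an analogous coefficient $c(M)$, which governs the regret as $K\to\infty$. We determine what is attainable at finite $K$.

We give an algorithm with regret $\tilde O\big(c(M)(\log K+S)\big)$ plus a gap-independent term, and we prove that the term $S\,c(M)$ cannot be avoided. On the same hard instances, a learner that is told $M$ in advance, and only has to remain safe elsewhere, does avoid it. The optimal competitive ratio against such learners is therefore $\tilde\Theta(1+S/\log K)$. The tilde hides powers of the visit length and logarithmic factors, but not $\log K$. Thus, unlike in bandits, no algorithm is instance-optimal until $K$ is nearly exponential in $S$. At polynomial horizons the optimal ratio is attained by an efficient algorithm based on upper and lower confidence bounds.

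## 1 Introduction

In video feeds and tutoring systems, a poor recommendation loses one reward and may also end the visit. Yang, Liu and Ying [1] model this by multi-armed bandits with abandonment (MAB-A). When the user's state is the last reward, their algorithm KL-ULCB matches an asymptotic lower bound of Lai–Robbins type [2]. Their experiments also show general reinforcement learning algorithms doing much worse.

Richer user models are MDPs, and a bad recommendation may move the user to states that optimal play never visits. The asymptotic theory extends to this case [3–6]. In the limit, a single learner does as well on each instance $M$ as a learner designed for $M$ that only has to be consistent elsewhere. This property is called *instance optimality*. For bandits it holds up to constant factors as soon as $K$ is polynomial in the problem parameters. We show that this fails for MDPs, and determine by how much at every horizon beyond a polynomial threshold.

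- **A finite-time bound.** The algorithm V-ULCB has regret $\tilde O(c(M)(\log K+S))$ plus a term that does not depend on the gaps (**Theorem 2**). Every consistent learner pays order $c(M)\log K$ (**Theorem 3**).
- **A matching impossibility result.** There are two-step instances on which every consistent learner pays $\tilde\Omega(S\,c(M))$ in the worst case, although each instance has its own consistent learner that pays $\tilde O(c(M)\log K)$ (**Theorem 4**). This gives the ratio $\tilde\Theta(1+S/\log K)$ (**Corollary 1**). No computational assumption is involved.
- **An efficient algorithm.** The model-free algorithm MS-ULCB has regret of order $G(M)\log K$, up to powers of the visit length. Here $G(M)$ is a sum of inverse gaps after the gaps have been optimally redistributed over the MDP (**Theorem 1**). We always have $G(M)\le S\,c(M)$. If optimal play visits every reachable state, as in MAB-A, then $G(M)\le c(M)$ (**Lemma 1**).

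### 1.1 Related work

The asymptotic lower bound is due to Graves and Lai [3]. It was developed for episodic MDPs in [4] and for communicating MDPs in [7]. Dong and Ma [5] attain it in the limit. The closest work is by Wagenmaker and Foster [6]. They attain the sharp leading constant with a remainder that is polynomial in the problem parameters, including the inverse minimum gap, and they prove lower bounds for learning the optimal allocation. Our leading term loses a power of the visit length. In exchange, the gap-dependent part of our remainder is $\tilde O(S\,c(M))$, which is optimal.

Finite-time gap-dependent bounds appear in [8–10]. Simchowitz and Jamieson [8] show that *optimistic* algorithms can pay an extra factor $S$. Xu, Ma and Du [9] remove that term when optimal actions are unique. Theorem 4 applies to all consistent algorithms. Minimax regret with user abandonment is studied in [11], and instance-optimal policy identification in [12, 13].

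We borrow several tools.

- MS-ULCB is a variant of the adaptive multi-step bootstrap of [9] (see also [14]), with the learning rate of [15]. The analysis in Lemmas 2(b) and 3 is ours.
- The self-bounding argument follows [16, 17]. For known transitions, [17] has a count-based bound similar to (5) below.
- Learning at low confidence and then verifying is an idea of Karnin [18]. Our rollout estimates of advantages follow [19].
- Theorem 4 adapts moment matching from support-size estimation [20, 21] and multiscale sampling from property testing [22].

## 2 Model and preliminaries

A visit, or episode, has at most $H$ steps. The $S$ states are divided into $H$ layers, and the first layer is $\{s_1\}$. Each state has at most $A$ actions, where $A\ge2$. Playing a pair $z=(s,a)$ gives a reward in $[0,1]$ with mean $\mu(z)$ and a next state with law $P_z$. The next state lies in the next layer or is the terminal state $g$, which represents abandonment. The last layer leads to $g$.

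The reward and the next state may be dependent, and their law is unknown. MAB-A with a fixed first state and visits cut off after $H$ steps is an example, although our learner is not told that the states share their arm means.

A policy $\pi$ maps states to actions, and $d_\pi(z)$ is the probability that it visits $z$. Let $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$. The performance difference lemma [19] gives
$$\Delta(\pi):=V^*(s_1)-V^\pi(s_1)=\sum_z d_\pi(z)\operatorname{gap}(z).$$

The learner knows $K\ge3$ and chooses a policy $\pi_k$, possibly at random, before episode $k$. Its regret is $\mathrm{Reg}(K)=\mathbb E\sum_{k\le K}\Delta(\pi_k)$.

An *allocation* is a vector of weights $x_\pi\ge0$. We write
$$n_x=\sum_\pi x_\pi d_\pi,\qquad \operatorname{cost}(x)=\sum_\pi x_\pi\Delta(\pi),\qquad |x|=\sum_\pi x_\pi .$$
If $x_\pi$ is the expected number of episodes in which a learner uses $\pi$, then $n_x$ is its vector of expected visit counts and $\operatorname{cost}(x)$ is its regret.

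**Assumption 1.** All optimal policies have the same vector $d_\pi$, and some policy is suboptimal.

This is the analogue of a unique best arm. Fix a policy $\pi^*$ that is optimal at every state. Let $\mathcal Z^*$ be the set of pairs that it visits with positive probability. Let $\mathcal D$ be the set of reachable pairs $(s,a)$ with $a\ne\pi^*(s)$, and let $\Delta_{\min}$ be the least positive value of $\Delta(\pi)$. With the convention $0/0=0$, define
$$c(M)=\inf\Big\{\operatorname{cost}(x):\ \sum_{z\notin\mathcal Z^*}\frac{d_\pi(z)^2}{n_x(z)}\le\Delta(\pi)^2\ \text{ for all }\pi\Big\},\tag{1}$$
$$G(M)=\inf\Big\{\sum_{z\in\mathcal D}\frac1{\sigma(z)}:\ \sigma>0,\ \sum_{z\in\mathcal D}d_\pi(z)\sigma(z)\le\Delta(\pi)\ \text{ for all }\pi\Big\}.\tag{2}$$

Up to a factor 2, (1) is the Graves–Lai constant for unit-variance Gaussian rewards and known transitions. The constraint in (2) says that adding $\sigma$ to the rewards does not raise the optimal value. Taking $\sigma=\operatorname{gap}$ gives the sum of inverse gaps in [9]. The infimum can be arbitrarily smaller, because a tiny gap at a state reached only through a costly action can borrow from that action's gap.

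**Lemma 1.** Under Assumption 1, $G(M)\le S\,c(M)$ and $c(M)\le SAH^2/\Delta_{\min}^2$. If $\pi^*$ visits every reachable state, then $G(M)\le c(M)$.

Let $\mathfrak M_p$ be the class of instances, on the given states and actions, in which every nonzero transition probability is at least $p$ and every reachable state is reached with probability at least $p$ by some policy.

**Definition 1.** A learner is *$K$-consistent* if $\mathrm{Reg}(K)\le K^{3/4}$ on every instance in $\mathfrak M_p$. The benchmark $\mathrm{OPT}_K(M)$ is the infimum of the regret on $M$ over all $K$-consistent learners.

The learner in this infimum may depend on $M$. Lower bounds also require some noise.

**Assumption 2.** Rewards are Bernoulli, independent of the next state, with means in $[1/4,3/4]$.

Throughout, $C$ is a sufficiently large absolute constant, and $\lesssim$ hides only absolute constants. Put
$$\kappa=\frac{SAH}{p\,\Delta_{\min}},\qquad \iota=\log(\kappa\log K).$$

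## 3 Main results and the proof roadmap

### 3.1 Algorithms

The first algorithm keeps a set of *active* actions at each state, initially all of them. A state is *open* if it has at least two active actions, and *closed* otherwise. Each pair has an estimate $\hat Q(z)$ and a confidence radius $w(z)$, initially $0$ and $\infty$. At an open state, with maxima over active actions, set
$$W(s)=\max_a w(s,a),\quad u(s)=\min\{H,W(s)\},\quad \hat V(s)=\min\{H,\max_a\hat Q(s,a)\}.$$
Also set $u(g)=\hat V(g)=0$.

Let $\alpha_i=\frac{H+1}{H+i}$ and $\alpha_m^i=\alpha_i\prod_{j=i+1}^m(1-\alpha_j)$. These weights satisfy [15, Section 4]
$$\sum_{i=1}^m\alpha_m^i=1,\qquad\sum_{i=1}^m(\alpha_m^i)^2\le\frac{2H}m,\qquad\sum_{m\ge i}\alpha_m^i=1+\frac1H.\tag{3}$$

**Algorithm 1: MS-ULCB (multi-step upper and lower confidence bounds).** The input is a number of episodes $T$. Put $\ell=\log(4SAT^2)$ and $\beta_m=2\sqrt{H^3\ell/m}$. In each episode:

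1. At every state, play an active action with the largest $w$.
2. For each pair $z$ played at an open state, let $s'$ be the next open state of the episode, or $g$ if there is none. Let $y$ be $\hat V(s')$ plus the rewards collected from $z$ until arrival at $s'$. Give $z$ the record $(y,u(s'))$. Use the values from the start of the episode.
3. For each pair with records $(y_i,u_i)_{i\le m}$, $m\ge1$, set
$$\hat Q(z)=\sum_i\alpha_m^iy_i,\qquad w(z)=\beta_m+\sum_i\alpha_m^iu_i.$$
4. While an active pair $z$ at an open state $s$ has $\max_a\hat Q(s,a)-\hat Q(z)>3W(s)$, store $\hat g(z)=\max_a\hat Q(s,a)-\hat Q(z)-2W(s)$ and deactivate $z$.

Set $\hat g=0$ on active pairs. The run has *finished* when every state reachable through active actions is closed.

The second algorithm runs the first at low confidence and then verifies a candidate policy $\bar\pi$. Write $\operatorname{adv}(s,a)=Q^{\bar\pi}(s,a)-V^{\bar\pi}(s)$.

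A *probe* of $(\pi,h)$ follows $\pi$ until it reaches a state $s$ in layer $h$. It then plays $\pi(s)$ or $\bar\pi(s)$ according to a fair coin, and follows $\bar\pi$ afterwards. It reports $+2$ or $-2$, respectively, times the return from layer $h$. The report is assigned to $z=(s,\pi(s))$. Given this assignment, the report lies in $[-2H,2H]$ and has mean $\operatorname{adv}(z)$. A probe abandoned before layer $h$ reports nothing.

**Algorithm 2: V-ULCB (verified ULCB).** The inputs are $K$ and $p$. Put
$$\xi=\frac1{50H^3},\qquad\Gamma=16H^2\big(2\log K+S\log(2A)\big).$$

*Estimate the dynamics.* Work layer by layer. For each pair $z$ reachable under the estimate $\hat P$ built so far, let $\pi_z$ maximize the estimated probability of visiting $z$. Play $\pi_z$ for $\lceil CH^6p^{-2}\log(SAK)\rceil$ episodes, and let $\hat P_z$ be the empirical next-state law. Let $\mathcal P$ be the set of kernels that are entrywise within a factor $e^{\pm\xi}$ of $\hat P$ at these pairs.

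*Run rounds.* For $j=0,1,\dots$, as long as $T_j=(16SA)^{2^j}\le\sqrt K$:

1. Run a fresh copy of MS-ULCB with $T=T_j$, stopping when it has finished according to $\hat P$. If it does not finish, go to the next round.
2. Let $\bar\pi$ use active actions only, and let $\bar{\mathcal Z}$ be the set of pairs it visits under $\hat P$. Solve (1) within a factor 2, using $\bar{\mathcal Z}$, the visit probabilities $\hat d_\pi$ under $\hat P$, and $\hat\Delta(\pi)=\sum_z\hat d_\pi(z)\hat g(z)$. Take the solution $x$ to be supported on policies with $\hat\Delta(\pi)>0$.
3. Make $\lceil200\Gamma H|x|\rceil$ probes with $\pi\sim x/|x|$ and $h$ uniform. For each reachable $z$, also make $\lceil16\ell/p\rceil$ probes of $\pi_z$ at the layer of $z$. If all this would take more than $T_j$ episodes, skip it and go to the next round.
4. Let $N'(z)$ and $\hat v(z)$ be the number and the average of the reports assigned to $z$. Let $\mathcal V$ be the set of vectors $v$ such that
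$$\sum_{z=(s,\pi(s))}N'(z)\big(v(z)-\hat v(z)\big)^2\le\Gamma\quad\text{for every }\pi.$$
*Accept* if $\sum_{z\notin\bar{\mathcal Z}}d'_\pi(z)v(z)\le0$ for every $\pi$, every $v\in\mathcal V$, and the visit probabilities $d'$ of every kernel in $\mathcal P$. After accepting, play $\bar\pi$ until the end.

If no round accepts, use MS-ULCB with $T=K$ for the remaining episodes.

MS-ULCB runs in polynomial time and does not use $p$. We make no efficiency claim for V-ULCB.

### 3.2 Main results

**Theorem 1 (Upper bound for MS-ULCB).** Under Assumption 1, MS-ULCB with $T=K$ satisfies
$$\mathrm{Reg}(K)\lesssim H^7G(M)\log(SAK)+SH^2.$$
On every instance it satisfies $\mathrm{Reg}(K)\lesssim H^4\sqrt{SAK\log(SAK)}+SH^2$.

**Theorem 2 (Upper bound for V-ULCB).** For every $M\in\mathfrak M_p$ satisfying Assumption 1, V-ULCB has
$$\mathrm{Reg}(K)\lesssim H^7\,c(M)\,(\log K+S\iota)+SAH^7p^{-2}\log(SAK).$$
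It is $K$-consistent when $K\ge(SAH/p)^C$.

**Theorem 3 (Lower bound on every instance).** Let $M\in\mathfrak M_p$ satisfy Assumptions 1 and 2, and let $K\ge\kappa^C$. Then
$$\mathrm{OPT}_K(M)\ge\frac{c(M)-16SA}{400}\,\log K.$$

Theorem 3 is a finite-time form of the classical bound. The next theorem shows that the distance between Theorems 2 and 3 is a real cost of not knowing $M$.

**Theorem 4 (Lower bound on adaptation).** Let $S\ge C$, $A\ge\log^3S$, $0<\varepsilon\le1/S$ and $K\ge(SA/\varepsilon)^C$. Take $H=2$ and $p=1/S$. There is a family $\mathcal F\subset\mathfrak M_p$ with a common transition kernel whose members satisfy Assumptions 1 and 2, $\Delta_{\min}\in[\varepsilon/16,\varepsilon]$ and $c(M)\lesssim A/\varepsilon$, such that:

(a) every $K$-consistent learner has $\mathrm{Reg}(K)\gtrsim\dfrac{SA}{\varepsilon\log^4S}$ on some $M\in\mathcal F$;

(b) every $M\in\mathcal F$ has $\mathrm{OPT}_K(M)\lesssim\dfrac{(S+A)\,\iota\log K}{\varepsilon}$.

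**Corollary 1 (The optimal competitive ratio).** Under the conditions of Theorem 3, V-ULCB satisfies
$$\mathrm{Reg}(K)\lesssim H^7\Big(1+\frac{S\iota}{\log K}\Big)\mathrm{OPT}_K(M)+S^2AH^7p^{-2}\log K.$$
Conversely, take $A\ge S$ and $\varepsilon=(SA)^{-b}$ in Theorem 4, for any $b\ge1$. If a $K$-consistent learner has $\mathrm{Reg}(K)\le\rho\,\mathrm{OPT}_K(M)+(SA)^b\log K$ throughout $\mathcal F$, then
$$1+\rho\gtrsim\frac{S}{\iota\,\log^4S\,\log K}.$$

The first claim combines Theorems 2 and 3. The second compares parts (a) and (b) of Theorem 4.

By Lemma 1, MS-ULCB has ratio $O(H^7S)$, again up to a gap-independent additive term. This is optimal up to logarithms and powers of $H$ when $K$ is polynomial. If optimal play visits every reachable state, its ratio is $O(H^7)$.

### 3.3 Proof roadmap

#### 3.3.1 Three properties of MS-ULCB

Let $s_h$ and $z_h$ be the state and the pair at step $h$. After the episode ends, $s_h=g$ and gaps are zero.

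**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.

(a) No optimal action is deactivated. At the start of each episode, every active pair $z$ at an open state $s$ has $\operatorname{gap}(z)\le5u(s)$.

(b) Suppose the run has finished and $\bar\pi$ uses active actions only. Then for every $\pi$ and every $h\le H+1$,
$$\mathbb E_\pi\Big[\sum_{i<h}\operatorname{gap}(z_i)+(V^*-V^{\bar\pi})(s_h)\Big]\le5H\sum_zd_\pi(z)\hat g(z)\le5H\Delta(\pi).\tag{4}$$

Taking $h=H+1$ shows that a finished run has estimated the gap of *every* policy within a factor $5H$. This is what allows V-ULCB to solve (1).

Let $X_{k,h}$ be the value of $u$ at the first open state of episode $k$ in a layer at least $h$, or $0$ if there is none. Let $N(z)$ count the visits to $z$ in all $T$ episodes.

**Lemma 3.** On every sample path and for every $h$,
$$\sum_kX_{k,h}\le e^2\Big(SH+13H^{5/2}\sqrt\ell\sum_{z\in\mathcal D}\sqrt{N(z)}\Big).$$

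**Lemma 4.** Under Assumption 1 and for $T\ge S$, the probability that $\mathcal E$ holds and the run does not finish is $O(H^3\sqrt{SA\ell/T}/\Delta_{\min})$.

#### 3.3.2 Proof of Theorem 1

On $\mathcal E$, step $h$ of episode $k$ has gap at most $5X_{k,h}$. The complement of $\mathcal E$ contributes at most $H^2$ to the expected sum of gaps. Write $n(z)=\mathbb EN(z)$. Lemma 3 and Jensen's inequality give
$$\mathrm{Reg}(K)\lesssim SH^2+H^{7/2}\sqrt\ell\sum_{z\in\mathcal D}\sqrt{n(z)}.\tag{5}$$
The bound for arbitrary instances follows from $\sum_zn(z)\le HK$.

If $\sigma$ is feasible in (2), then $\sum_{\mathcal D}n(z)\sigma(z)\le\mathrm{Reg}(K)$. By Cauchy–Schwarz, the sum in (5) is at most $\sqrt{G(M)\,\mathrm{Reg}(K)}$. Solving for $\mathrm{Reg}(K)$ proves the first bound. ∎

#### 3.3.3 The ideas behind Theorems 2 and 4

V-ULCB pays about $G(M)\iota\le S\,c(M)\iota$ to find a candidate and an allocation. The factor $\log K$ is paid only during verification, which uses a near-optimal allocation.

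In the hard instances, one action sends the user to a random state. Its value depends on the fraction of states that have a slightly better action. A learner that knows $M$ only has to confirm that the rewards are as predicted, and spot checks suffice. Any other learner must distinguish many states with few good actions from few states with many. This requires examining a $1/\mathrm{polylog}(S)$ fraction of all pairs.

## 4 Extension to several optimal policies

Inequality (5) does not use Assumption 1. For $\eta>0$, define $G_\eta(M)$ by replacing $\Delta(\pi)$ with $\Delta(\pi)+\eta$ in (2). It is finite, because $\sigma=\operatorname{gap}+\eta/H$ is feasible. Every feasible $\sigma$ has $\sum_{\mathcal D}n(z)\sigma(z)\le\mathrm{Reg}(K)+\eta K$. The argument of Section 3.3.2 therefore gives the following result.

**Theorem 5.** On every instance, MS-ULCB with $T=K$ satisfies
$$\mathrm{Reg}(K)\lesssim SH^2+\inf_{\eta>0}\big\{H^7G_\eta(M)\log(SAK)+\eta K\big\}.$$

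## 5 Conclusion

The cost of not knowing a finite-state user is a factor $\tilde\Theta(1+S/\log K)$ in regret. It is absent when optimal play visits every reachable state, and it disappears in the limit $K\to\infty$.

Several questions remain. We have not optimized the powers of $H$. The matching lower bound on the ratio uses $A\ge S$. For very large $K$, the optimal ratio is attained by an algorithm that needs $p$ and is not known to be efficient.

## A Organization of the appendices

Sections B.1–B.4 prove Lemmas 1–4. Sections B.5–B.7 prove Theorems 2–4.

## B Missing proofs

### B.1 Proof of Lemma 1

Let $x$ be feasible in (1), and put $\sigma=(Sn_x)^{-1/2}$ on $\mathcal D$. A policy visits at most $S$ pairs, so Cauchy–Schwarz gives $\sum_{\mathcal D}d_\pi\sigma\le\Delta(\pi)$. Multiplying by $x_\pi$ and summing gives $\sum_{\mathcal D}n_x\sigma\le\operatorname{cost}(x)$. Since $1/\sigma=Sn_x\sigma$, we obtain $G(M)\le S\operatorname{cost}(x)$.

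For the second claim, give weight $H/\Delta_{\min}^2$ to a policy maximizing $d_\pi(z)$, for each pair $z$. Then $d_\pi(z)/n_x(z)\le\Delta_{\min}^2/H$ for all $\pi$ and $z$. Also $\sum_zd_\pi(z)\le H$, and optimal policies visit only $\mathcal Z^*$. So this allocation is feasible, and it has the stated cost.

Finally, suppose $\pi^*$ visits every reachable state. The policy that deviates from $\pi^*$ only at $z\in\mathcal D$ forces $n_x(z)\ge\operatorname{gap}(z)^{-2}$. Hence $c(M)\ge\sum_{\mathcal D}1/\operatorname{gap}(z)\ge G(M)$. ∎

### B.2 Proof of Lemma 2

Let $J_k(s)\in[0,H]$ be the maximum of $V^*(s)-V^\pi(s)$ over policies whose actions are active at the start of episode $k$. It is nonincreasing in $k$. It satisfies $J_k(g)=0$ and
$$J_k(s)=\max_{z=(s,a)\text{ active}}\{\operatorname{gap}(z)+P_zJ_k\}.\tag{6}$$

Suppose the $i$th record of $z$ is made in episode $k_i$, with collected reward $r_i$ and end state $s_i'$. Define
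$$\zeta_i=r_i+V^*(s_i')-Q^*(z),\qquad \zeta_i'=P_zJ_{k_i}-J_{k_i}(s_i').$$
Set both to zero if the record is never made, or if an optimal action was deactivated before episode $k_i$.

When no optimal action has been deactivated, every closed state plays an optimal action. Optional stopping, applied to the Bellman equation and to (6), then shows that both sequences are martingale differences. They are bounded by $H$.

By (3) and Azuma's inequality, each of $|\sum_i\alpha_m^i\zeta_i|$ and $|\sum_i\alpha_m^i\zeta_i'|$ exceeds $\beta_m$ with probability at most $2e^{-\ell}$. Let $\mathcal E$ be the event that this happens for no pair $z$ and no record count $m$ that it attains. Then $\mathbb P(\mathcal E)\ge1-1/T$. We work on $\mathcal E$.

**Part (a).** We show by induction over updates that optimal actions stay active, that $|\hat Q-Q^*|\le w$, and that $|\hat V-V^*|\le u$ at open states.

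The bound on $\hat Q$ follows from
$$y_i-Q^*(z)=\zeta_i+(\hat V-V^*)(s_i'),$$
where $\hat V$ is taken at the start of episode $k_i$. It implies $|\max_a\hat Q(s,a)-V^*(s)|\le W(s)$, and hence the bound on $\hat V$.

For an active pair $z$, the difference $\max_a\hat Q(s,a)-\hat Q(z)$ is therefore within $2W(s)$ of $\operatorname{gap}(z)$. So optimal actions survive step 4. Every survivor has gap at most $\min\{H,5W(s)\}\le5u(s)$. Every deactivated pair satisfies
$$w(z)\le\hat g(z)\le\operatorname{gap}(z)\le5\hat g(z).\tag{7}$$

**Part (b).** We claim that at the start of any episode $k$, for pairs $z$ and open states $s$ in layer $h$,
$$P_zJ_k\le5(H-h)w(z),\qquad J_k(s)\le5(H-h+1)u(s).$$
Use backward induction on $h$. The first inequality is trivial if $h=H$ or if $z$ has no record. Otherwise,
$$P_zJ_k\le\sum_i\alpha_m^iP_zJ_{k_i}\le\beta_m+\sum_i\alpha_m^iJ_{k_i}(s_i')\le\beta_m+5(H-h)\sum_i\alpha_m^iu_i,$$
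which is at most $5(H-h)w(z)$. The second inequality follows from (6), part (a), and $J_k\le H$.

Let $J$ be this function when the run has finished. Then $J(s_1)=0$ by part (a). Every pair $z=(s,a)$ satisfies
$$\operatorname{gap}(z)+P_zJ-J(s)\le5H\hat g(z).$$
For active pairs this follows from (6). For the others it follows from the claim and (7). Sum this inequality over the first $h-1$ steps of $\pi$, and use $V^*-V^{\bar\pi}\le J$. This gives the first inequality in (4). The second follows from $\hat g\le\operatorname{gap}$. ∎

### B.3 Proof of Lemma 3

Suppose step $h$ of episode $k$ is at an open state and plays a pair $z$ with $m$ earlier records. Since $z$ has the largest radius, $X_{k,h}=\min\{H,w(z)\}$. Define a charge
$$b_{k,h}=\begin{cases}H&\text{if }m=0,\\ \beta_m&\text{if }m\ge1\text{ and }\beta_m>w(z)/(H+1),\\0&\text{otherwise.}\end{cases}$$
In each case,
$$X_{k,h}\le b_{k,h}+\Big(1+\frac1H\Big)\sum_{i\le m}\alpha_m^iX_{k_i,h+1}.$$
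At all other steps, put $b_{k,h}=0$ and note that $X_{k,h}=X_{k,h+1}$.

By (3), each record receives total weight at most $1+1/H$ over later visits. Hence
$$\sum_kX_{k,h}\le\sum_kb_{k,h}+\Big(1+\frac1H\Big)^2\sum_kX_{k,h+1}.$$
Iterating bounds $\sum_kX_{k,h}$ by $e^2$ times the sum of all charges.

A pair $z\in\mathcal D$ is charged at most $5\sqrt{H^3\ell N(z)}$ in total. Now suppose that $z=(s,\pi^*(s))$ is charged with $m\ge1$. Another active pair $z'$ at $s$ has $w(z')\le w(z)<\infty$. So it has $m'\ge1$ records, and
$$\beta_{m'}\le w(z')\le w(z)<(H+1)\beta_m.$$
Thus $m\le4H^2N_s$, where $N_s=\max_{a\ne\pi^*(s)}N(s,a)$. The total charge of $z$ is at most $H+8H^{5/2}\sqrt{\ell N_s}$. Adding the charges proves the lemma. ∎

### B.4 Proof of Lemma 4

Suppose that the inequalities defining $\mathcal E$ hold for all records made before episode $k$, and that the run has not finished. Then $\pi^*$ visits an open state. Choose one, $s$, in the earliest possible layer.

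Episode $k$ reaches $s$, as its first open state, with probability $d=d_{\pi^*}(s,\pi^*(s))$. Some action $a\ne\pi^*(s)$ is active there. By Assumption 1, the policy that deviates only to $a$ is suboptimal, so $d\operatorname{gap}(s,a)\ge\Delta_{\min}$. Lemma 2(a) now gives $\mathbb E[X_{k,1}\mid\text{past}]\ge\Delta_{\min}/5$.

A finished run remains finished. So if $q$ is the probability in the lemma, Lemma 3 gives
$$\frac{Tq\Delta_{\min}}5\le\mathbb E\sum_kX_{k,1}\lesssim H^3\sqrt{SA\ell T}.\qquad∎$$

### B.5 Proof of Theorem 2: upper bound for V-ULCB

**The dynamics.** If the earlier layers have been estimated within a factor $e^{\pm\xi}$, then $\pi_z$ reaches $z$ with probability at least $p/2$. Multiplicative Chernoff bounds and induction over the layers give $P\in\mathcal P$ with probability at least $1-1/K$. This stage, including its failure event, costs $O(SAH^7p^{-2}\log(SAK))$.

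Condition on $P\in\mathcal P$. Then $\hat P$ and $P$ have the same support at reachable pairs. Summing over paths shows that $\hat d_\pi$ is within a factor $e^{\pm H\xi}$ of $d_\pi$. For every kernel in $\mathcal P$, $d'_\pi$ is within a factor $e^{\pm2H\xi}$ of $d_\pi$.

**An accepted policy is optimal.** Given their assignments, the reports are independent. The variables $Y_z=\sqrt{N'(z)}\,(\hat v(z)-\operatorname{adv}(z))$ are then independent and sub-Gaussian with variance proxy $4H^2$. Hence $\mathbb E\exp(Y_z^2/(16H^2))\le\sqrt2$. Markov's inequality and a union bound over at most $A^S$ policies give
$$\mathbb P(\operatorname{adv}\notin\mathcal V)\le K^{-2}.$$

The advantage vanishes on $\bar{\mathcal Z}$. So if $\operatorname{adv}\in\mathcal V$, acceptance implies
$$V^\pi(s_1)-V^{\bar\pi}(s_1)=\sum_zd_\pi(z)\operatorname{adv}(z)\le0\quad\text{for all }\pi.$$
This argument does not use $\mathcal E$ or Assumption 1. Wrong acceptances contribute $O(H)$ to the regret.

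The rounds last at most $4\sqrt K$ episodes in total. With the second bound of Theorem 1, this proves $K$-consistency.

**The cost of the probes.** Suppose that $\mathcal E$ holds in a round and that its run finishes. Then $\bar\pi$ is optimal and $\bar{\mathcal Z}=\mathcal Z^*$. By (4),
$$\frac{\Delta(\pi)}{6H}\le\hat\Delta(\pi)\le2\Delta(\pi).$$
Replacing $d$ by $\hat d$ changes the left side of the constraint in (1) by a factor at most $1.1$. So any allocation feasible for (1), multiplied by $40H^2$, is feasible for the estimated program. The computed $x$ therefore satisfies
$$\operatorname{cost}(x)\lesssim H^3c(M),\qquad\sum_{z\notin\mathcal Z^*}\frac{d_\pi(z)^2}{n_x(z)}\le5\Delta(\pi)^2\quad\text{for all }\pi.\tag{8}$$

By (4), a probe of $\pi$ has expected regret at most $5H\Delta(\pi)$. The probes of the round thus cost
$$O\big(H^5\Gamma c(M)+SAH\ell/p\big).\tag{9}$$

**A correct candidate is accepted.** In the same situation, suppose that the probes are made. Every reachable $z$ has $\mathbb EN'(z)\ge\max\{200\Gamma n_x(z),8\ell\}$. Except with probability $T_j^{-2}+K^{-2}$, we have $N'\ge100\Gamma n_x$ and $\operatorname{adv}\in\mathcal V$.

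Note that $\sum_zd_\pi(z)\operatorname{adv}(z)=-\Delta(\pi)$ and $\operatorname{adv}(s,a)\le(V^*-V^{\bar\pi})(s)$. By (4), these imply $\sum_zd_\pi(z)|\operatorname{adv}(z)|\le11H^2\Delta(\pi)$. Hence, for every kernel in $\mathcal P$,
$$\sum_zd'_\pi(z)\operatorname{adv}(z)\le-\Delta(\pi)+(e^{2H\xi}-1)\,11H^2\Delta(\pi)\le-\tfrac12\Delta(\pi).$$
For every $v\in\mathcal V$, Cauchy–Schwarz and (8) give
$$\sum_{z\notin\mathcal Z^*}d'_\pi(z)\big(v(z)-\operatorname{adv}(z)\big)\le2\sqrt\Gamma\,\sqrt{\frac{1.1\cdot5\,\Delta(\pi)^2}{100\Gamma}}\le\tfrac12\Delta(\pi).$$
Adding the two inequalities shows that the round accepts.

**Summing over rounds.** By the last step, the expected number of rounds in which $\mathcal E$ holds and probes are made is at most 2. Each costs at most (9). Probes made when $\mathcal E$ fails cost at most $H$ per round in expectation.

The allocation $x$ uses only suboptimal policies, so $|x|\le\operatorname{cost}(x)/\Delta_{\min}$. By (8) and Lemmas 1 and 4, each round with $T_j\ge(\kappa\log K)^C$ accepts with conditional probability at least $3/4$.

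Let $\ell_j$ be the value of $\ell$ in round $j$, and count the final use of MS-ULCB as one more round. Then $\ell_j\lesssim2^j\log(16SA)$. Past the threshold, the probability of reaching a round falls by a factor 4 each time. Hence
$$\sum_j\ell_j\,\mathbb P(\text{round }j\text{ is reached})\lesssim\iota.$$

By Theorem 1, all runs of MS-ULCB together cost $O(H^7G(M)\iota+SH^2\log K)$. Adding the contributions, and using $G(M)\le S\,c(M)$ and $\log(2A)\lesssim\iota$, proves the theorem. ∎

### B.6 Proof of Theorem 3: lower bound on every instance

Let $x$ be the expected allocation of a $K$-consistent learner on $M$. Fix a suboptimal $\pi$. Suppose that $0\le\theta(z)\le1/8$, that $\theta=0$ on $\mathcal Z^*$, and that $\sum_zd_\pi(z)\theta(z)=2\Delta(\pi)$. Let $M'$ have the same transitions as $M$ and means $\mu+\theta$. Every policy that is optimal in $M$ has gap at least $\Delta_{\min}$ in $M'$.

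Let $F$ be the event that at least $K/2$ episodes use a policy optimal in $M$. Consistency gives
$$\max\{\mathbb P_M(F^c),\mathbb P_{M'}(F)\}\le\frac{2K^{-1/4}}{\Delta_{\min}}\le K^{-1/8}.$$
The Bretagnolle–Huber inequality states that $\mathbb P_M(F^c)+\mathbb P_{M'}(F)\ge\frac12e^{-\mathrm{KL}(\mathbb P_M,\mathbb P_{M'})}$. So the divergence is at least $(\log K)/10$. Since $\operatorname{kl}(\mu,\mu+\theta)\le10\theta^2$, the chain rule gives
$$\sum_zn_x(z)\theta(z)^2\ge\frac{\log K}{100}.\tag{10}$$

Form $x'$ from $400x/\log K$ as follows. For each reachable $z\notin\mathcal Z^*$, take a suboptimal policy $\pi'$ that maximizes $d_{\pi'}(z)/\Delta(\pi')$, and add weight $16/\Delta(\pi')$ to it. This adds at most $16SA$ to the cost. It ensures $n_{x'}(z)\ge16d_\pi(z)/\Delta(\pi)$ for every suboptimal $\pi$.

Suppose that $Y=\sum_{z\notin\mathcal Z^*}d_\pi(z)^2/n_{x'}(z)$ exceeds $\Delta(\pi)^2$ for some $\pi$, necessarily suboptimal. For $z\notin\mathcal Z^*$, put
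$$\theta(z)=\frac{2\Delta(\pi)d_\pi(z)}{Yn_{x'}(z)}.$$
This $\theta$ meets the conditions above. However, $\sum_zn_{x'}(z)\theta(z)^2=4\Delta(\pi)^2/Y<4$, which contradicts (10). So $x'$ is feasible in (1), and $c(M)\le400\,\mathrm{Reg}(K)/\log K+16SA$. ∎

### B.7 Proof of Theorem 4: lower bound on adaptation

**Two priors.** Put $t=S-2$, $r=\lceil\log_2(2500t)\rceil$ and $\Lambda=8r^2$. Then $\Lambda\le A$. Let $\varphi(\lambda)=(1-\lambda/A)^A$ on $[0,\Lambda]$.

Markov's polynomial inequality states that $\max|q'|\le(2r^2/\Lambda)\max|q|$ on this interval, for every polynomial $q$ of degree at most $r$. If such a $q$ were uniformly within $1/8$ of $\varphi$, we would get $q(0)-q(1)\le9/32$. We would also get $q(0)-q(1)\ge1-e^{-1}-1/4>9/32$. So the uniform distance $E$ from $\varphi$ to these polynomials is at least $1/8$.

By Hahn–Banach duality, there are probability measures $\nu_0,\nu_1$ on $[0,\Lambda]$ with the same first $r$ moments and $\int\varphi\,d\nu_0-\int\varphi\,d\nu_1=2E$. Put $f_b=1-\int\varphi\,d\nu_b$ and $\bar f=(f_0+f_1)/2$. Then $f_1-f_0\ge1/4$.

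**The instances.** The first state has two actions.

- The *safe* action has mean $1/2+\bar f\varepsilon$. It leads to a state with a single action, of mean $1/2$.
- The *risky* action has mean $1/2$. It leads to one of $t$ *cells*, uniformly at random.

Each cell has $A$ actions. An action is either *good*, with mean $1/2+\varepsilon$, or has mean $1/2$. Let $f$ be the fraction of cells that contain a good action. Let $\mathcal F$ consist of the instances with $f\le\bar f-1/16$, and $\mathcal F'$ of those with $f\ge\bar f+1/16$.

On $\mathcal F$, every risky policy has gap in $[\varepsilon/16,\varepsilon]$. Spread total weight $X$ uniformly over the risky policies. The left side of the constraint in (1) is then at most $(1+A)/X$. Taking $X=256(1+A)/\varepsilon^2$ shows that $c(M)\lesssim A/\varepsilon$.

Under prior $b\in\{0,1\}$, each cell independently draws $\lambda\sim\nu_b$. Each of its actions is then good independently with probability $\lambda/A$. By Hoeffding's inequality, prior 0 gives $\mathcal F$, and prior 1 gives $\mathcal F'$, probability at least $0.99$.

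**Part (a).** Let $m=\lfloor A/(64\Lambda^2\varepsilon^2)\rfloor$. Stop the experiment just before any cell would be sampled for the $(m+1)$th time. We show that the two priors give nearly the same law to the stopped history, however adaptive the learner is.

Change the prior of one cell at a time. As a reference law, let this cell have no good action and leave the other cells' priors unchanged. Let $L_a$ be the likelihood ratio of the rewards observed at its action $a$, for mean $1/2+\varepsilon$ against mean $1/2$. Under the reference law, each sample multiplies one $L_a$ by $1+2\varepsilon$ or $1-2\varepsilon$, with equal probabilities.

When this cell has prior $b$, the density of the stopped history relative to the reference law is
$$\int\prod_a\Big(1+\frac\lambda A(L_a-1)\Big)\,d\nu_b(\lambda).$$
Expand in powers of $\lambda$. The terms of degree at most $r$ agree for $b=0,1$. The two densities therefore differ by at most
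$$\sum_{|I|>r}\ \prod_{a\in I}\frac\Lambda A|L_a-1|\le2^{-r}\Phi,\qquad\Phi=\prod_a\Big(1+\frac{2\Lambda}A\psi(L_a)\Big),$$
where $I$ ranges over sets of actions and $\psi(y)=\sqrt{\Lambda^{-2}+(y-1)^2}$.

Initially $\Phi\le e^2$. For $y\ge0$ we have $\psi''=\Lambda^{-2}\psi^{-3}$ and $y\le2\Lambda\psi(y)$, so $y^2\psi''(y)\le4\Lambda$. One sample moves $L_a$ within $[L_a/2,3L_a/2]$. By Taylor's theorem, it increases $\psi(L_a)$ by at most $32\Lambda\varepsilon^2$ in conditional expectation. It thus multiplies $\Phi$ by at most $1+64\Lambda^2\varepsilon^2/A$ in conditional expectation.

There are at most $m$ samples, so $\mathbb E\Phi\le e^3$. Summing over the cells, the two stopped laws are within total variation distance $te^32^{-r}\le0.01$.

Let $T=\lfloor tm/2\rfloor$, and let $F$ be the event that at least $T$ of the $K$ episodes are risky. The first $T$ risky episodes visit some cell more than $m$ times with probability at most $te^{-m/6}\le0.01$. So the probabilities of $F$ under the two priors differ by at most $0.03$.

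On $\mathcal F'$, each safe episode has gap at least $\varepsilon/16$. Since $K\ge2T$, consistency gives $\mathbb P(F^c)\le32K^{-1/4}/\varepsilon\le0.01$ there. Hence $F$ has probability at least $0.98$ under prior 1, and at least $0.95$ under prior 0. Some $M\in\mathcal F$ therefore has $\mathbb P_M(F)\ge1/2$. On this instance,
$$\mathrm{Reg}(K)\ge\frac{T\varepsilon}{32}\gtrsim\frac{SA}{\varepsilon\log^4S}.$$

**Part (b).** Fix $M\in\mathcal F$, with means $\mu$, and put $\gamma=\varepsilon/16$. For each integer $j\ge0$ with $\gamma_j=2^j\gamma/4\le1$, set
$$q_j=\lceil4\cdot2^{3j/2}A/t\rceil,\qquad m_j=\lceil C\iota/\gamma_j^2\rceil.$$
Let $B=\sum_jq_jm_j$. Then $tB\lesssim(S+A)\iota/\varepsilon^2$. The learner designed for $M$ performs two checks.

1. Play one safe policy and one risky policy for $\lceil C(S+\log K)/\gamma^2\rceil$ episodes each. Estimate the safe policy's value, the risky action's mean reward, and its next-state law. Reject if any estimate differs from its value under $M$ by more than $\gamma/16$, using total variation distance for the law.
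2. Make $\lceil4\log K\rceil$ independent sweeps, each of $2tB$ risky episodes. In a sweep, draw $q_j$ actions uniformly with replacement for each cell and each $j$. As visits to that cell occur, play each drawn action in a batch of $m_j$ pulls. Reject if a batch is not completed, or if its average exceeds the mean under $M$ by $\gamma_j/2$.

After a rejection, run MS-ULCB. Otherwise, run MS-ULCB with the risky action removed.

On $M$, the checks cost $O((S+A)\iota\log K/\varepsilon)$. Hoeffding and Chernoff bounds show that they reject with probability at most $1/S$. After a rejection, the regret is $O(SA\log K/\varepsilon)$ by Theorem 1 and Lemma 1. Otherwise there is no further regret. This gives the stated bound.

It remains to prove consistency. The checks last at most $\sqrt K$ episodes. By the second bound of Theorem 1, it suffices to consider an instance $M'$ in which the safe action is suboptimal, and to show that both checks pass with probability at most $2/K$.

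Let $e_i=\max_a(\mu'(i,a)-\mu(i,a))_+$ for each cell $i$, and let $\bar e$ be the average of the $e_i$. With probability at least $1-1/K$, all three estimates in the first check are within $\gamma/16$ of the truth. If this happens and the check passes, then
$$Q^*_{M'}(s_1,\text{safe})\ge V_M^*(s_1)-\gamma/8,\qquad Q^*_{M'}(s_1,\text{risky})\le V_M^*(s_1)-\gamma+\gamma/4+\bar e.$$
This forces $\bar e>\gamma/2$. So we may assume $\bar e>\gamma/2$.

Let $t_j$ count the cells with $e_i\ge\gamma_j$. Since $\bar e\le\gamma/4+\sum_j\gamma_jt_j/t$, we have $\sum_j2^jt_j>t$. Hence $t_j\ge t\,2^{-3j/2}/4$ for some $j$.

At this scale, a sweep draws an action with $\mu'-\mu\ge\gamma_j$ with probability at least $1-(1-1/A)^{t_jq_j}\ge1-e^{-1}$. Its batch then causes a rejection with probability at least $1/2$. So each sweep rejects with probability at least $1/4$, and all sweeps pass with probability at most $1/K$. ∎
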